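# Wavelet Density and Regression Estimators for Continuous Time Processes with Smooth Two-Sided Conditional Densities: Normal Limits and Confidence Bands without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In continuous time, the size of the error of a wavelet estimator depends on the fine geometry of the paths. We show that its law can be calibrated without knowing that geometry and without any mixing condition. We assume that the process is stationary, that its conditional density given the path outside a fixed time window is smooth, and that its conditional density given the past is bounded. Random sign changes then give asymptotically valid simultaneous bands for the time-averaged conditional density. For ergodic processes with a bounded response, a similar smoothness condition and martingale-type errors, they give bands for the regression function itself. When an observable standard error dominates an explicit threshold, the bands are asymptotically exact and the studentized estimators are asymptotically normal. Under moment and nondegeneracy conditions, we verify this for ergodic processes in $\mathbb R^d$ with $H$-Hölder paths, $Hd>1$, over an explicit range of resolutions. Two examples show that the upper end of this range is sharp for Lipschitz paths, and that conditioning on the past alone does not give normality under any normalization.

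**Keywords:** continuous time processes, ergodicity, wavelet-based estimators, self-normalization, confidence bands, conditional centering.

**2020 Mathematics Subject Classification:** 62G07; 62G15; 60F05; 62M09.

## 1. INTRODUCTION

Suppose that a stationary process $X$ with values in $\mathbb R^d$ is observed over $[0,T]$. The linear wavelet estimator of its marginal density $f$ at resolution $m$ is

$$\widehat f_{T,m}(x)=\frac1T\int_0^TK_m(x,X_t)\,dt,$$

where $K_m$ is the wavelet projection kernel. With $T$ independent observations, the stochastic error would have order $(2^{dm}/T)^{1/2}$. In continuous time there is no single such order, as the literature on kernel estimators shows. The order is $T^{-1/2}$ for irregular scalar paths (Castellana and Leadbetter (1986)), and a logarithm appears for differentiable ones (Sköld and Hössjer (1999)). Intermediate orders occur too (Blanke and Bosq (2000), Dalalyan and Reiß (2007)), and for kinetic diffusions the rate depends on the point $x$ (Delattre *et al.* (2022)). Central limit theorems such as those of Castellana and Leadbetter (1986) and Bosq *et al.* (1999) fix the regime in advance and add a weak dependence condition.

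Bouzebda, Didi and El Hajj (2015) sought a limit theory free of mixing. They used ergodicity and the conditional density of $X_t$ given the past up to time $t-\delta$, and stated normal limits with the discrete time normalization. Their argument only bounds the variance from above; see their (6.59). For most processes of interest that normalization gives a degenerate limit (Remark 4.6 below). Changing the normalization does not repair this. In Theorem 4.5(a) we construct an ergodic process with Lipschitz paths whose conditional densities all equal $f$, and for which no normalization, even a random one, gives a standard normal limit.

We show that the programme succeeds when one conditions on both sides of the window $(t-\delta,t+\delta)$. The window stays fixed, so this is a regularity assumption and requires no decay of dependence. Wavelets nearly annihilate smooth functions. Hence the contribution of a time block to the detail part of the estimator is nearly centered *given the other blocks*. We prove that such contributions behave as if they carried independent random signs, however their sizes depend on one another. The variance never has to be computed, and it need not stabilize.

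Simultaneous bands are known for independent data (Giné and Nickl (2010)) and for discrete time series under quantitative dependence conditions (Zhao and Wu (2008), Liu and Wu (2010)). The martingale couplings of Cattaneo *et al.* (2024) require the predictable variation to be close to a matrix fixed at the start. Our results need no approximation of this kind, at the price of the two-sided hypothesis.

Several ideas are borrowed. That localization weakens dependence is the whitening principle of Hart (1996). Limit theorems based on conditional centering are due to Jensen and Künsch (1994) and, in self-normalized form, to Comets and Janžura (1998). Lemma 6.1 is an approximate, high-dimensional counterpart of the latter result. It uses the smooth maximum as in Chernozhukov *et al.* (2017). Randomization under approximate symmetry was studied by Canay *et al.* (2017).

Section 2 fixes the wavelet notation. Sections 3 and 4 give the bands for density and regression, and Section 4.1 treats normality, examples and sharpness. Section 5 discusses the limits of the results. All theorems are proved in Section 6.

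## 2. MULTIRESOLUTION ANALYSIS

Let $\phi$ be a compactly supported scaling function of an $r$-regular multiresolution analysis of $L_2(\mathbb R^d)$, with $r\ge1$. Put

$$K_k(x,y)=2^{dk}\sum_{z\in\mathbb Z^d}\phi(2^kx-z)\phi(2^ky-z),\qquad K_kg(x)=\int K_k(x,y)g(y)\,dy.$$

For $j\le m$, the kernel $K_m-K_j$ projects on the wavelets of levels $j,\dots,m-1$. We have

$$|K_k(x,y)|\le C2^{dk}\mathbf 1\{|x-y|\le C_02^{-k}\},\qquad |\nabla_xK_k(x,y)|\le C2^{(d+1)k}.\tag{2.1}$$

Fix an integer $1\le s\le r$. Let $C_0^s$ be the separable Banach space of functions whose derivatives up to order $s$ are continuous and vanish at infinity, with norm $\|\cdot\|_s$. The kernels reproduce polynomials of degree at most $r$ (Meyer (1992), Chapter 2). Taylor's formula therefore gives

$$\|K_kg-g\|_\infty\le C2^{-ks}\|g\|_s.\tag{2.2}$$

## 3. MULTIVARIATE DENSITY ESTIMATION

Let $(X_t)_{t\in\mathbb R}$ be stationary with càdlàg paths, realized on its path space. Fix $\delta>0$, a compact set $D$ and a bounded open set $U\supset D$. Define

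$$\mathcal F_t=\sigma(X_u:u\le t),\qquad \mathcal E_t=\sigma(X_u:|u-t|\ge\delta).$$

Our main assumption is the following.

(C.1) There is an $\mathcal E_0$-measurable random element $g_0$ of $C_0^s$, with $\mathbb E\|g_0\|_s<\infty$, such that $\mathbb P(X_0\in A\mid\mathcal E_0)=\int_Ag_0$ for Borel sets $A\subset U$.

On $U$, the marginal density is then $f=\mathbb Eg_0$, and the conditional density given the past is $f_0=\mathbb E[g_0\mid\mathcal F_{-\delta}]$. Write $g_t$ and $f_t$ for the time shifts of $g_0$ and $f_0$, and put $\overline f_T=T^{-1}\int_0^Tf_t\,dt$.

(C.2) There are $L<\infty$ and $\gamma\in[0,d]$ such that $f_0\le L$ on $U$ and, for every ball $A\subset U$ of radius $\varrho$,

$$\mathbb E\Big[\Big(\int_0^1\mathbf 1_A(X_t)\,dt\Big)^2\Bigm|\mathcal F_{-\delta}\Big]\le L\varrho^{d+\gamma}.$$

**Comments on hypotheses.** For $\gamma=0$, the second part of (C.2) follows from the first. Thus nothing need be known about the local behavior of the paths; a positive $\gamma$ only lowers the threshold defined below. For a Markov process, $g_0$ is the density of a bridge at its midpoint. Condition (C.1) implies neither mixing nor ergodicity, as Proposition 4.4(a) shows.

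Write $\ell=\log T$, choose deterministic levels $j=j(T)\le m=m(T)$, and set

$$\rho_T=2^{-js}+\Big(\frac{2^{(d-\gamma)j}}T\Big)^{1/2}+\frac{2^{dm}}T,\qquad a_T=\ell^9\rho_T.$$

Cut $[0,T]$ into $n=\lfloor T2^{-dm}\rfloor$ equal blocks $I_1,\dots,I_n$, and define

$$\eta_i(x)=\frac1T\int_{I_i}(K_m-K_j)(x,X_t)\,dt,\qquad \widehat v_T^{\,2}(x)=\sum_{i=1}^n\eta_i(x)^2,\qquad \widehat\sigma_T^2=a_T^2+\widehat v_T^{\,2}.$$

Let $e_1,\dots,e_n$ be independent symmetric signs, independent of the process. For $0<\alpha<1$, let $\widehat q_T$ be the lower $(1-\alpha)$-quantile, given the data, of

$$\sup_{x\in D}\frac{|\sum_ie_i\eta_i(x)|}{\widehat\sigma_T(x)}.$$

The studentized error is $Z_T=(\widehat f_{T,m}-\overline f_T)/\widehat\sigma_T$.

**Theorem 3.1.** *Assume* (C.1), (C.2) *and $a_T\to0$. Then*

$$\liminf_{T\to\infty}\mathbb P\Big(\sup_{x\in D}|Z_T(x)|\le\widehat q_T+1/\ell\Big)\ge1-\alpha,\tag{3.1}$$

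*and*

$$\widehat q_T=O_{\mathbb P}(\ell^{1/2}),\qquad \sup_D\widehat\sigma_T=O_{\mathbb P}\big(a_T+(2^{(d-\gamma)m}/T)^{1/2}\big).\tag{3.2}$$

*Here and in Section 4.1, $\overline f_T$ may be replaced by $f$ if $\sup_D(|\overline f_T-f|/\widehat\sigma_T)=o_{\mathbb P}(1/\ell)$. This holds in particular if $\sup_D|\overline f_T-f|=O_{\mathbb P}(T^{-1/2})$.*

Up to a negligible bias, $\overline f_T$ is the centering in Theorem 4.7 of Bouzebda *et al.* (2015). Ergodicity makes it converge to $f$ but supplies no rate. For regression this difficulty disappears.

## 4. MULTIVARIATE REGRESSION ESTIMATION

Let $(X_t,Y_t)$ be stationary and càdlàg, with $Y_t$ in a Euclidean space. The $\sigma$-fields $\mathcal F_t$ and $\mathcal E_t$, including those in (C.1) and (C.2), are now generated by the pair. For a measurable $\varphi$ with $|\varphi|\le1$, we estimate

$$R(x)=\mathbb E[\varphi(Y_0)\mid X_0=x].$$

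We use two further assumptions.

(N.1) The process is ergodic and $f>0$ on $D$. There is an $\mathcal E_0$-measurable $g_0^\varphi\in C_0^s$, with $\mathbb E\|g_0^\varphi\|_s<\infty$, such that $\mathbb E[\varphi(Y_0)\mathbf 1_A(X_0)\mid\mathcal E_0]=\int_Ag_0^\varphi$ for Borel sets $A\subset U$.

(N.2) $\mathbb E[\varphi(Y_0)\mid\mathcal F_{-\delta},X_0]=R(X_0)$.

Condition (N.2) is a form of condition (N.5) of Bouzebda *et al.* (2015), required at one lag only. Near $D$ we take the smooth version $R=\mathbb Eg_0^\varphi/f$.

Define $\widehat f^{\,\varphi}_{T,m}$ and $\eta_i^\varphi$ by inserting the factor $\varphi(Y_t)$ in the integrals that define $\widehat f_{T,m}$ and $\eta_i$. The estimator is $\widehat R_T=\widehat f^{\,\varphi}_{T,m}/\widehat f_{T,m}$, set to zero where the denominator vanishes. Compute $\widehat v_T$, $\widehat\sigma_T$ and $\widehat q_T$ from $\eta_i^\varphi-\widehat R_T\eta_i$ in place of $\eta_i$, and put

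$$Z_T=\widehat f_{T,m}\,(\widehat R_T-R)/\widehat\sigma_T.$$

**Theorem 4.1.** *Assume* (C.1), (C.2), (N.1), (N.2) *and $a_T\to0$. Then* (3.1) *and* (3.2) *hold for the regression quantities. In particular,*

$$\widehat R_T(x)\pm(\widehat q_T+1/\ell)\,\widehat\sigma_T(x)/|\widehat f_{T,m}(x)|,\qquad x\in D,$$

*is a simultaneous band for $R$ of asymptotic level at least $1-\alpha$.*

### *4.1. Asymptotic Normality*

The next theorem makes normality depend on the size of an observable quantity.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1 or of Theorem 4.1, the following hold.*

(a) *If $x\in D$ and $\widehat v_T(x)/a_T\to\infty$ in probability, then $Z_T(x)\to N(0,1)$ in distribution.*

(b) *If $\mathbb P(\inf_D\widehat v_T\ge a_T)\to1$, then the probability in* (3.1) *tends to $1-\alpha$.*

To verify these conditions in advance, we use an upper bound on the roughness of the paths.

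(C.3) For some $H\in(1/d,1]$, the following variable has finite moments of all orders:

$$\sup\Big\{\frac{\min(1,|X_t-X_u|)}{|t-u|^H}:\ t\ne u\in[0,2],\ X_u\in U\Big\}.$$

For regression, the errors must also be prevented from cancelling.

(N.3) (i) Condition (C.3) holds with the increments of $(X,\varphi(Y))$ in the numerator.

(ii) For $0<\nu\le1$, the law of $X_0$ given $(X_u)_{u\le-\nu}$ has a density on $U$ bounded by $L\nu^{-L}$.

(iii) Condition (N.1) also holds for $\varphi^2$, and the continuous version of $\operatorname{Var}(\varphi(Y_0)\mid X_0=x)$ is positive on $D$.

**Theorem 4.3.** *Let the process be ergodic, with $f>0$ on $D$, and assume* (C.1)–(C.3) *with $\gamma\le1/H$. For regression, assume also* (N.1)–(N.3). *Take $2^j\asymp T^{1/(2s+d-\gamma)}$ and $2^m\asymp T^\kappa$, where*

$$\frac{d-\gamma}{(2s+d-\gamma)(d-1/H)}<\kappa<\frac1{d+1/H}.\tag{4.1}$$

*Then $\inf_D\widehat v_T/a_T\to\infty$ in probability. Consequently $Z_T(x)\to N(0,1)$ for every $x\in D$, and the bands have asymptotic level exactly $1-\alpha$.*

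The range (4.1) is nonempty when $s$ is large enough. The paths may be much smoother than (C.3) requires, may come to rest, and may change character with place and time.

**Proposition 4.4.** (a) *Let $X=S+G$, where $S$ is any stationary càdlàg process and $G$ is independent of $S$. Suppose that the coordinates of $G$ are independent copies of a continuous stationary Gaussian process with spectral density at least $c(1+|\omega|)^{-N}$, for some $c,N>0$. Then* (C.1) *holds for every $s$, and* (C.2) *holds with $\gamma=0$. For Ornstein–Uhlenbeck noise and $d\ge3$, one may take $\gamma=2$.*

(b) *Let $X$ be a stationary nonexplosive diffusion whose coefficients are smooth and satisfy the parabolic Hörmander condition everywhere. Then* (C.1) *holds for every $s$,* (C.2) *holds with $\gamma=0$, and the moment bound in* (C.3) *holds for every $H<1/2$. If the strong mixing coefficients are integrable, then also $\sup_D|\overline f_T-f|=O_{\mathbb P}(T^{-1/2})$.*

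(c) *In* (b), *let $X$ be ergodic with $f>0$ on $D$, and let $Y_t=X_{t+t_0}$ with $0<t_0<\delta$. Then the pair satisfies* (C.1), (C.2), (N.1) *and* (N.2). *If moreover the diffusion is elliptic, $d\ge3$ and $0\ne\varphi\in C_c^\infty$, then* (N.3) *holds.*

**Some comments on the results.** Part (a) covers any stationary deterministic flow seen through Gaussian noise, and it allows long memory. Suppose that $S$ is ergodic and uniformly Lipschitz, the noise is Ornstein–Uhlenbeck, and $d,s\ge3$. Then, for every $\varepsilon>0$, we obtain exact bands for $\overline f_T$ of width $O_{\mathbb P}(T^{-s/(2s+d-2)+\varepsilon})$. For small $\varepsilon$ this is below the discrete time rate $T^{-s/(2s+d)}$. Part (c) gives bands for the optimal predictor of an ergodic hypoelliptic diffusion, with no assumption on its rate of mixing.

The last theorem shows that two restrictions are real.

**Theorem 4.5.** *Let $m(T)\to\infty$ and $T2^{-dm(T)}\to\infty$. In each case below there are times $T_k\to\infty$ and a stationary ergodic process, with uniformly Lipschitz paths and $f_t=f=1$ on $(0,1)^d$ for $\delta=2$, that have the stated property.*

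(a) *For a prescribed $x\in(0,1)^d$, $\mathbb P(\widehat f_{T_k,m(T_k)}(x)>1)\to1$.*

(b) *If $T2^{-(d+1)m(T)}\to0$, then also $g_t=1$ on $(0,1)^d$, and $\mathbb P(\widehat f_{T_k,m(T_k)}(x)<1)\to1$ for every $x\in(0,1)^d$.*

In both cases, no positive normalization of the error, deterministic or random, has a standard normal limit. Thus $\mathcal E_0$ cannot be replaced by $\mathcal F_{-\delta}$ in (C.1), and the upper end of (4.1) cannot be raised when $H=1$.

**Remark 4.6.** Suppose that $f_0$ exists and is bounded, and that $\mathbb P(X_t=X_0)=0$ for almost every $t$. The centered cell integrals introduced in Section 6 are orthogonal unless the cells coincide or are adjacent. Hence (2.1) gives, as $m\to\infty$,

$$\frac T{2^{dm}}\int_D\mathbb E\big(\widehat f_{T,m}-K_m\overline f_T\big)^2dx\le C2^{-dm}+C\int_0^{2\delta}\mathbb P(|X_t-X_0|\le C2^{-m})\,dt\to0.$$

By Fatou's lemma, the normalization $(T2^{-dm})^{1/2}$ cannot give a nondegenerate limit on a set of points of positive measure.

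## 5. CONCLUDING REMARKS AND FUTURE WORK

Smoothness of the two-sided conditional density replaces both the mixing condition and the calculation of the variance. This assumption is stronger than its one-sided analogue, but Theorem 4.5(a) shows that the analogue is insufficient.

The results have limits. When the standard error is of nearly parametric order, as for scalar diffusions, the bands are valid but we prove neither exactness nor normality. The response is bounded, the choice of levels uses $s$, and the power of the logarithm in $a_T$ has not been optimized. It remains open whether the upper end of (4.1) is sharp for $H<1$.

## 6. PROOFS

We begin with two lemmas on general arrays. Let $\xi_1,\dots,\xi_n$ be random vectors with $p$ coordinates, indexed by $x$. Suppose that $|\xi_i(x)|\le B$. For $a>0$ and $e\in\{-1,1\}^n$, put

$$\beta=\sum_i\mathbb E\max_x\big|\mathbb E[\xi_i(x)\mid\xi_k,\ k\ne i]\big|,\qquad W_e(x)=\frac{\sum_ie_i\xi_i(x)}{(a^2+\sum_i\xi_i(x)^2)^{1/2}}.$$

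We write $e=\mathbf 1$ when all signs are positive.

For $\lambda\ge1$, let $\chi$ be smooth, odd and nondecreasing, equal to the identity on $[-\lambda,\lambda]$ and constant on $[\lambda+1,\infty)$. Choose it with its first three derivatives bounded by an absolute constant. Given nonempty sets of coordinates $A_0,\dots,A_N$, define

$$\Lambda_b(e)=\lambda^{-1}\log\sum_{x\in A_b}\exp\{\lambda\chi(W_e(x))\}.$$

**Lemma 6.1.** *Let $\Gamma:\mathbb R^{N+1}\to\mathbb R$ have bounded continuous derivatives up to order three, and put $\Phi(e)=\Gamma(\Lambda_0(e)/\varepsilon,\dots,\Lambda_N(e)/\varepsilon)$. Suppose that $\lambda\varepsilon\ge1$ and $\lambda B\le a$. For independent symmetric signs $e$, independent of the array,*

$$|\mathbb E\Phi(\mathbf 1)-\mathbb E\Phi(e)|\le C_\Gamma\,\frac{\beta+\lambda^2B}{\varepsilon a}.$$

*Proof.* Give the independent signs a common mean $t\in[0,1]$. Let $\psi_i(u)$ be the value of $\Phi(e)$ when $e_i\xi_i$ is replaced by $u\xi_i$ in both numerator and denominator. Then

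$$\frac d{dt}\mathbb E\Phi(e)=\frac12\sum_i\mathbb E[\psi_i(1)-\psi_i(-1)].$$

By Taylor's formula, the right side differs from $\sum_i\mathbb E\psi_i'(0)$ by at most $\sum_i\mathbb E\sup_{|u|\le1}|\psi_i'''(u)|$. The second-order terms cancel exactly.

We have $\psi_i'(0)=\sum_xc_x\xi_i(x)$, where the $c_x$ depend only on $(\xi_k,e_k)_{k\ne i}$ and $\sum_x|c_x|\le C/(\varepsilon a)$. Hence

$$\sum_i|\mathbb E\psi_i'(0)|\le C\beta/(\varepsilon a).$$

For the remainder, put $\theta_i(x)=\xi_i(x)/(a^2+\sum_{k\ne i}\xi_k(x)^2)^{1/2}$. Then

$$|\theta_i(x)|\le B/a\le1/\lambda,\qquad \sum_i\theta_i(x)^2\le2.$$

Writing $\theta=\theta_i(x)$, the clipped coordinate $x$ has the form

$$z_x(u)=\chi\big((S+u\theta)(1+u^2\theta^2)^{-1/2}\big),$$

with $S$ not depending on $u$. The derivatives of $\chi$ vanish here unless $|S+u\theta|\le C\lambda$. Differentiation therefore gives $|z_x^{(k)}(u)|\le C\lambda^{k-1}|\theta|^k$ for $k=1,2,3$ and $|u|\le1$.

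Let $\pi_x(u)$ be the sum, over the sets $A_b$ containing $x$, of $e^{\lambda z_x(u)}/\sum_{y\in A_b}e^{\lambda z_y(u)}$. Then $\sum_x\pi_x(u)=N+1$. By the chain rule and Hölder's inequality, the $k$th derivative of $\Lambda_b$ in $u$ is at most $C\lambda^{k-1}(\sum_x\pi_x(u)|\theta_i(x)|^3)^{k/3}$ in absolute value. Since $\lambda\varepsilon\ge1$,

$$|\psi_i'''(u)|\le C\varepsilon^{-1}\lambda^2\sum_x\pi_x(u)|\theta_i(x)|^3.$$

Each $\lambda z_x(u)$ varies by at most $C$ on $[-1,1]$, so $\pi_x(u)\le C\pi_x(e_i)$. The weights $\pi_x(e_i)$ are those of $W_e$ itself and are the same for every $i$. Summing first over $i$ and then over $x$ bounds the total remainder by $C\lambda^2B/(\varepsilon a)$. Integration over $t$ completes the proof. □

Now let the array depend on $T$. Put $M=\max_x|W_{\mathbf 1}(x)|$ and $M^*=\max_x|W_e(x)|$. Let $q(\alpha)$ be the lower $(1-\alpha)$-quantile of $M^*$ given the array.

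**Lemma 6.2.** *Suppose that $n,p\le T^C$ and $(\ell\beta+\ell^7B)/a\to0$. Then $q(\alpha)\le C\ell^{1/2}$ for large $T$, and the following hold.*

(i) *For every $c>0$,*

$$\limsup\mathbb P(M>q(\alpha)+c/\ell)\le\alpha,\qquad\limsup\mathbb P(M<q(\alpha)-c/\ell)\le1-\alpha.$$

(ii) *If $a^{-2}\sum_i\xi_i(x_T)^2\to\infty$ in probability for deterministic $x_T$, then $W_{\mathbf 1}(x_T)\to N(0,1)$.*

(iii) *If $\alpha'<\alpha$ and $T$ is large, then $q(\alpha')\ge q(\alpha)+4/\ell$ on the event $\{\min_x\sum_i\xi_i(x)^2\ge a^2/3\}$.*

*Proof.* The bound on $q(\alpha)$ follows from Hoeffding's inequality and a union bound. Take $\lambda=\ell^3$.

(i) Put $\varepsilon=c/\ell$. Let $e^0=\mathbf 1$, and let $e^1,\dots,e^N$ be independent vectors of symmetric signs. Form the enlarged array with coordinates $\pm e_i^b\xi_i(x)$, and let $A_b$ collect the coordinates with a given $b$. This does not increase $B$ or $\beta$.

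Write $M^b=\max_x|W_{e^b}(x)|$. For large $T$, the quantity $\Lambda_b(\mathbf 1)$ of the enlarged array lies between $\chi(M^b)$ and $\chi(M^b)+\varepsilon/4$. For small $\vartheta>0$, take

$$\Gamma(y)=\Psi_2\Big(N^{-1}\sum_{b=1}^N\Psi_1(y_0-y_b)\Big).$$

Here $\Psi_1$ increases smoothly from 0 to 1 on $[0,1/2]$, and $\Psi_2$ does so on $[1-\alpha-2\vartheta,1-\alpha-\vartheta]$.

Given the original array, the events $\{M^b\le q(\alpha)\}$, $b\ge1$, are independent and have probability at least $1-\alpha$. Chebyshev's inequality yields

$$\mathbb P(M>q(\alpha)+\varepsilon)\le\mathbb E\Phi(\mathbf 1)+(4N\vartheta^2)^{-1}.$$

After symmetrization, $\Lambda_0,\dots,\Lambda_N$ are exchangeable. Moreover, $\Phi(e)>0$ requires that more than $(1-\alpha-2\vartheta)N$ of them lie strictly below $\Lambda_0$. Thus $\mathbb E\Phi(e)\le\alpha+2\vartheta+1/N$. Apply Lemma 6.1, and let $T\to\infty$, $N\to\infty$ and $\vartheta\to0$ in this order.

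For the second inequality, use $y_b-y_0$ and the events $\{M^b\ge q(\alpha)\}$, and exchange $\alpha$ with $1-\alpha$.

(ii) Given the array, $W_e(x_T)$ is a sum of independent centered terms bounded by $B/a\to0$. Its variance tends to one in probability, so it is asymptotically standard normal. Apply Lemma 6.1 with $N=0$, $A_0=\{x_T\}$, $\varepsilon=1$ and $\Gamma\in C_c^\infty$.

(iii) We use Proposition 2.1 and Lemma A.1 (Nazarov's inequality) of Chernozhukov *et al.* (2017), in the following combined form. If $|c_{ix}|\le\vartheta$ and $1/4\le\sum_ic_{ix}^2\le1$ for all $x$, then $\max_x|\sum_ie_ic_{ix}|$ falls in a given interval of length $u$ with probability at most

$$C\big(\vartheta^2\log^7(4pn)\big)^{1/6}+Cu\,(\log 4p)^{1/2}.$$

This tends to zero for $\vartheta=B/a$ and $u=4/\ell$. On the other hand, $M^*$ falls in $[q(\alpha),q(\alpha')]$ with conditional probability at least $\alpha-\alpha'$. □

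### *Proof of Theorems 3.1, 4.1 and 4.2*

Put $w_t(x)=1$ for density and $w_t(x)=\varphi(Y_t)-R(x)$ for regression. Let $\eta_i^w$ be $\eta_i$ with the factor $w_t(x)$ inserted. Write $\widehat\eta_i$ for the variables used in $\widehat v_T$, and $\mathcal N_T$ for the numerator of $Z_T$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a finite sequence.

Let $D_T\subset D$ be a $T^{-10}$-net of polynomial size, and let $x'$ be a point of $D_T$ nearest to $x$. By (2.1), replacing $x$ by $x'$ changes the sequences $\eta$ and $\eta^w$ by $O(T^{-8})$ in the sum of absolute values. It changes $\widehat f_{T,m}$, $\widehat f^{\,\varphi}_{T,m}$, $R$ and $\overline f_T$ by $O_{\mathbb P}(T^{-8})$. We may therefore work on $D_T$.

**Step 1: concentration.** Divide each block into equal cells of length $\delta'\in[\delta,2\delta]$. Write $J_l=((l-1)\delta',l\delta']$ and $\mathcal G_l=\mathcal F_{l\delta'}$ for $l\in\mathbb Z$. For $k\in\{j,m\}$, let $u_t$ be a function of $(X_t,Y_t)$ with $|u_t|\le C2^{dk}\mathbf 1\{|X_t-x|\le C2^{-k}\}$. Put

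$$y_l=\frac1T\int_{J_l}u_t\,dt,\qquad\zeta_l=y_l-\frac1T\int_{J_l}\mathbb E[u_t\mid\mathcal F_{t-\delta}]\,dt.$$

By (C.2), $\mathbb E[|u_t|\mid\mathcal F_{t-\delta}]\le C$, and

$$|y_l|+|\zeta_l|\le\frac{C2^{dk}}T,\qquad\mathbb E[y_l^2+\zeta_l^2\mid\mathcal G_{l-2}]\le\frac{C2^{(d-\gamma)k}}{T^2},\qquad\mathbb E[\zeta_l\mid\mathcal G_{l-2}]=0.\tag{6.1}$$

Freedman's (1975) inequality states that a martingale starting at zero, with increments bounded by $b$ and predictable variation at most $v$, exceeds $t$ with probability at most $\exp\{-t^2/(2v+2bt)\}$. Apply it separately to even and odd cells. For any deterministic set of $N$ cells, it gives

$$\Big|\sum_l\zeta_l\Big|\le\frac CT\big\{(N2^{(d-\gamma)k}\ell)^{1/2}+2^{dk}\ell\big\}.\tag{6.2}$$

Similarly, let $V_l\in[0,V]$ be adapted to some filtration, with conditional means at most $\mu$ given the past at a fixed lag. Splitting the indices into residue classes gives, for $N$ terms,

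$$\sum_lV_l\le C(N\mu+V\ell).\tag{6.3}$$

For any prescribed $A$, each bound fails with probability at most $T^{-A}$ if $C$ is large enough. We may thus use polynomially many of them at once.

A block has length at most $2\cdot2^{dm}$. By (6.2), all sums of consecutive $y_l$ or $\zeta_l$ within a block are bounded by

$$B=C\ell2^{dm}/T.$$

Put $f_t^\varphi=\mathbb E[g_t^\varphi\mid\mathcal F_{t-\delta}]$. By (N.2) and continuity, $f_t^\varphi=Rf_t$ on $D$. Now take $u_t=w_t(x)K_k(x,X_t)$. By (2.2), the conditional mean $\mathbb E[u_t\mid\mathcal F_{t-\delta}]$ equals $f_t(x)$ for density and zero for regression, up to an error whose supremum over $D$ has expectation $O(2^{-ks})$.

Three bounds follow, uniformly on $D$. First, (6.2) at level $j$ gives

$$\mathcal N_T-\sum_i\eta_i^w=O_{\mathbb P}(\ell\rho_T).\tag{6.4}$$

Second, apply (6.3) to the squared block sums of $\zeta_l$, truncated at $B^2$, at both levels. By (6.1),

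$$\|\eta^w\|=O_{\mathbb P}\big((2^{(d-\gamma)m}/T)^{1/2}+\ell^2\rho_T\big).\tag{6.5}$$

Third, (6.2) at level $m$ gives $\mathcal N_T=O_{\mathbb P}(\ell\rho_T^{1/2})$.

In the regression case, the ergodic theorem in $C_0^s$ gives $\overline f_T\to f$ uniformly. Hence $\inf_D\widehat f_{T,m}$ is bounded away from zero with probability tending to one, and then $\mathcal N_T=\widehat f^{\,\varphi}_{T,m}-R\widehat f_{T,m}$. It follows that, uniformly on $D$,

$$\widehat R_T-R=O_{\mathbb P}(\ell\rho_T^{1/2}),\qquad\|\eta\|=O_{\mathbb P}(\rho_T^{1/2}).\tag{6.6}$$

**Step 2: a nearly centered array.** Remove the first cell of each block, and let $\widetilde\xi_i$ be $\eta_i^w$ computed on what remains. On $D_T$, put

$$\xi_i=\widetilde\xi_i\,\mathbf 1\Big\{\max_{D_T}|\widetilde\xi_i|\le B\Big\}.$$

With the constant in $B$ large enough, each truncation acts with probability at most $T^{-10}$.

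If $t$ belongs to the $i$th shortened block, all $\xi_k$ with $k\ne i$ are $\mathcal E_t$-measurable. By (C.1), (N.1) and (2.2),

$$\sup_{x\in D}\big|\mathbb E[w_t(x)(K_m-K_j)(x,X_t)\mid\mathcal E_t]\big|\le C2^{-js}(\|g_t\|_s+\|g_t^\varphi\|_s),$$

the last term being absent for density. Since $|\widetilde\xi_i|\le CT$, we obtain $\beta\le C2^{-js}+CT^{-8}$. Lemma 6.2 therefore applies with $a=a_T$.

The removed cells are negligible because $n2^{dm}\le T$. Their contributions have sum $O_{\mathbb P}(\ell\rho_T)$, by (6.2) and the bound on the conditional means. They have Euclidean norm $O_{\mathbb P}(\ell^{1/2}\rho_T)$, by (6.1) and (6.3). For regression, we also have $\widehat\eta-\eta^w=-(\widehat R_T-R)\eta$, which is controlled by (6.6). Together with (6.4) and Hoeffding's inequality on $D_T$, these bounds give, uniformly on $D$,

$$\Big|\mathcal N_T(x)-\sum_i\xi_i(x')\Big|+\|\widehat\eta(x)-\xi(x')\|+\Big|\sum_ie_i\{\widehat\eta_i(x)-\xi_i(x')\}\Big|=O_{\mathbb P}(\ell^{-7}a_T).\tag{6.7}$$

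**Step 3: conclusion.** By (6.7), uniformly on $D$,

$$Z_T(x)=W_{\mathbf 1}(x')\{1+O_{\mathbb P}(\ell^{-7})\}+o_{\mathbb P}(1/\ell).\tag{6.8}$$

This remains true with $f$ in place of $\overline f_T$ under the last condition of Theorem 3.1. The randomized supremum differs from $M^*$ by $o_{\mathbb P}(\ell^{-2})$. Hence, for $\alpha_1<\alpha<\alpha_2$, with probability tending to one,

$$q(\alpha_2)-\ell^{-2}\le\widehat q_T\le q(\alpha_1)+\ell^{-2}.$$

With (6.5) and (6.6), this proves (3.2).

Outside an event of vanishing probability, coverage follows from $M\le q(\alpha_2)+1/(2\ell)$. Lemma 6.2(i), with $\alpha_2\downarrow\alpha$, gives (3.1). Theorem 4.2(a) follows from (6.7), (6.8) and Lemma 6.2(ii).

In Theorem 4.2(b), the event in Lemma 6.2(iii) has probability tending to one. For $\alpha_0<\alpha_1$, and again outside an event of vanishing probability, coverage implies

$$M\le q(\alpha_1)+2/\ell<q(\alpha_0)-1/\ell.$$

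The upper limit of the coverage is therefore at most $1-\alpha_0$. Let $\alpha_0\uparrow\alpha$. □

### *Proof of Theorem 4.3*

By (4.1), we have $j\le m$ for large $T$ and $a_T\to0$. Moreover, $a_T$ is smaller than $(2^{(d-1/H)m}/T)^{1/2}$ by a positive power of $T$. It thus suffices to show that, for every $\varepsilon>0$ and uniformly on $D_T$,

$$\|\eta^w\|\ge cT^{-\varepsilon}(2^{(d-1/H)m}/T)^{1/2}-O_{\mathbb P}(\ell^2\rho_T).\tag{6.9}$$

All bounds below hold simultaneously on $D_T$ with probability tending to one.

**Step 1: from blocks to cells.** Let $y_l^k$ be the cell integrals for $u_t=w_tK_k(x,X_t)$. Define

$$P_l^k=\mathbb E[y_{l+1}^k\mid\mathcal G_l],\qquad c_l^k=\mathbb E[y_{l+1}^k\mid\mathcal G_{l-1}],\qquad z_l^k=y_l^k+P_l^k-P_{l-1}^k.$$

The variables $\Delta_l=(z_l^m-c_l^m)-(z_l^j-c_l^j)$ are martingale differences. By (6.1) and (6.3),

$$\|z^j\|+\|c^j\|+\|c^m\|=O(\ell\rho_T).$$

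The values of $P^j$ and $P^m$ at the block endpoints also have Euclidean norm $O(\ell\rho_T)$. By (2.2), $\sum_l|c_l^m-c_l^j|=O_{\mathbb P}(2^{-js})$. Consequently, the vector $S$ of block sums of $\Delta_l$ satisfies $\|S-\eta^w\|=O_{\mathbb P}(\ell\rho_T)$.

Let $s_l$ be the sum of the differences that precede $\Delta_l$ in its block. After enlarging the constant in $B$, we have $|s_l|\le B$ and $|\Delta_l|\le B$. Also

$$\|S\|^2=\|\Delta\|^2+2\sum_ls_l\Delta_l.$$

The product $\prod_l\big(1-s_l\mathbf 1\{|s_l|\le B\}\Delta_l/(4B^2)\big)$ is positive and has mean one. Since $1+t\ge e^{t-t^2}$ for $|t|\le1/2$, Markov's inequality gives

$$-\sum_ls_l\Delta_l\le\|\Delta\|^2/4+CB^2\ell.$$

Combining these bounds, we get

$$\|\eta^w\|\ge\|z^m\|/\sqrt2-O_{\mathbb P}(\ell^2\rho_T).\tag{6.10}$$

**Step 2: few cells contribute.** Call $t\in[0,T]$ a *visit* if $|X_t-x|\le C_02^{-m}$. Let $\mathcal H$ be the set of cells that contain a visit.

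Fix a small $\varepsilon'>0$. By (C.3) and a union bound, the Hölder constants on all intervals $[i,i+2]$, $0\le i\le T$, are at most $T^{\varepsilon'}$. Within time $\tau=(2^{-m}T^{-\varepsilon'})^{1/H}$ of a visit, the path therefore stays in the ball $A'$ of center $x$ and radius $(C_0+1)2^{-m}$. By (6.2), the total time spent in $A'$ is at most $CT2^{-dm}$. Thus

$$|\mathcal H|\le CT2^{-dm}/\tau.\tag{6.11}$$

**Step 3: test weights.** For a fixed integer $Q$, we construct weights $\omega_l$, supported on at most $CQ|\mathcal H|$ cells, such that

$$|\omega_l|\le2,\qquad|\omega_{l+1}-\omega_l|\le2/Q,\qquad\sum_l\omega_ly_l^m\ge c_0,\tag{6.12}$$

where $c_0>0$ does not depend on $Q$.

Such weights finish the proof. Indeed, (6.3) gives $\sum_l|P_l^m|\le C$, and $\max_l|P_l^m|\to0$. Summation by parts gives $\sum_l\omega_lz_l^m\ge c_0/2$ when $Q$ is large. By the Cauchy–Schwarz inequality, $\|z^m\|\ge c|\mathcal H|^{-1/2}$. Then (6.10) and (6.11) yield (6.9).

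For density, take $\omega_l=(1-\operatorname{dist}(l,\mathcal H)/Q)_+$. Then $\sum_l\omega_ly_l^m=\widehat f_{T,m}(x)$, which converges uniformly to $f(x)>0$.

For regression, put $\nu=T^{-2\varepsilon'/H}$ and $A=(4Q+8)\delta$. Call a visit *crowded* if another visit lies at a time distance between $\nu$ and $A$. For small $\varepsilon'$ we have $\tau\le\nu/2$, so

$$\frac1T\int_{\text{crowded}}|K_m(x,X_t)|\,dt\le\frac{C2^{dm}}{T\tau}\int_0^T\!\!\int_{t-2A}^{t-\nu/2}\mathbf 1_{A'}(X_u)\mathbf 1_{A'}(X_t)\,du\,dt.$$

Split the outer integral into cells, and apply (6.3) in the filtration of $X$, using (N.3)(ii). The right side is at most

$$C\tau^{-1}\big(\nu^{-L}2^{-dm}+\ell2^{dm}/T\big).$$

This tends to zero for small $\varepsilon'$, because $1/H<d$ and $\kappa(d+1/H)<1$.

The visits that are not crowded form groups of diameter at most $\nu$, separated by at least $A$. Choose a visit $t_g$ in each group, and let $C_g$ be the set of cells that meet $[t_g-\nu,t_g+\nu]$. Put

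$$\omega_l=\sum_gw_{t_g}\,\big(1-\operatorname{dist}(l,C_g)/Q\big)_+.$$

The summands have disjoint supports, which gives the first two bounds in (6.12). By (N.3)(i), $w_t$ varies within a group by at most $T^{\varepsilon'}\nu^H\to0$. Hence

$$\sum_l\omega_ly_l^m=\frac1T\int_0^Tw_t^2K_m(x,X_t)\,dt+o(1).$$

By (6.2), (N.3)(iii) and the ergodic theorem, this converges uniformly to $f(x)\operatorname{Var}(\varphi(Y_0)\mid X_0=x)$. The limit is bounded away from zero on $D$, which proves (6.12). □

### *Proof of Proposition 4.4*

(a) Let $p$ be the spectral density of a coordinate $G^1$, which we may take centered. Choose $\psi\in C_c^\infty(-\delta,\delta)$ with $\psi(0)=1$, and write $\psi(t)=\int e^{i\omega t}\widetilde\psi(\omega)\,d\omega$. For finitely many times with $|t_k|\ge\delta$,

$$1=\Big|\int\widetilde\psi(\omega)\Big(1-\sum_kc_ke^{i\omega t_k}\Big)d\omega\Big|^2\le\int\frac{|\widetilde\psi|^2}p\,d\omega\cdot\mathbb E\Big(G_0^1-\sum_kc_kG_{t_k}^1\Big)^2.$$

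The integral on the right is finite, so the interpolation variance is positive. Given $S$ and the noise outside $(-\delta,\delta)$, the law of $X_0$ is thus a translate of one nondegenerate Gaussian law. Taking conditional expectations proves (C.1) and the boundedness of $f_0$.

For Ornstein–Uhlenbeck noise, let $u,t\in[0,1]$. The conditional probability that $X_u$ and $X_t$ both lie in a ball of radius $\varrho$ is at most $C\varrho^d\min(1,\varrho^d|t-u|^{-d/2})$. For $d\ge3$, its integral is $O(\varrho^{d+2})$.

(b) The transition density $p_t(a,b)$ is smooth, and the forward and backward equations are hypoelliptic (Hörmander (1967), Ichihara and Kunita (1974)). Take balls $U'$ and $U''$ with $U\Subset U'\Subset U''$. By the closed graph theorem, integrable solutions of either equation satisfy

$$\|u(t,\cdot)\|_{C^s(U')}\le C_t\|u\|_{L_1((t/2,2t)\times U'')}.$$

Since transition densities integrate to one,

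$$\sup_a\|p_t(a,\cdot)\|_{C^s(U')}<\infty,\qquad\int\|p_t(\cdot,b)\|_{C^s(U')}\,db<\infty.\tag{6.13}$$

Up to a smooth cutoff,

$$g_0(x)=\frac{p_\delta(X_{-\delta},x)\,p_\delta(x,X_\delta)}{p_{2\delta}(X_{-\delta},X_\delta)}.$$

The denominator cancels when we take the expectation of the norm. Hence (6.13) gives (C.1) and (C.2).

Next, let $\psi\in C_c^\infty$ equal one near $\overline U$. The process $(\psi(X_t),\psi(X_t)X_t)$ is an Itô process with bounded coefficients. When $X_u\in U$, its increment dominates a fixed multiple of $\min(1,|X_t-X_u|)$. Kolmogorov's criterion gives the moment bound in (C.3).

Finally, every derivative of $f_t(x)=p_\delta(X_{t-\delta},x)$ is bounded on $U'$. With integrable mixing coefficients, its time average has variance $O(1/T)$. Sobolev's embedding gives the last assertion.

(c) The Markov property gives (N.2). With $a=X_{t_0-\delta}$ and $b=X_\delta$, up to a cutoff,

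$$g_0^\varphi(x)=\frac{p_{\delta-t_0}(a,x)\int p_{t_0}(x,y)\varphi(y)p_{\delta-t_0}(y,b)\,dy}{p_{2\delta-t_0}(a,b)}.$$

By (6.13), its norm is integrable for every bounded $\varphi$, including the constant 1. This gives (C.1) and (N.1), while (C.2) follows as in (b).

In the elliptic case, the interior maximum estimate on parabolic cylinders of radius $c\sqrt\nu$ gives $p_\nu(a,x)\le C\nu^{-d/2}$ on $U$. The conditional variance is positive because $p_{t_0}>0$ and $\varphi$ is not constant. Condition (N.3)(i) follows from Itô's formula as in (b). □

### *Proof of Theorem 4.5*

**The common construction.** Let $(V_l)_{l\in\mathbb Z}$ be independent and uniform on the torus $(\mathbb R/2\mathbb Z)^d$. Let $\Delta_l\in[2,4)^d$ represent $V_{l+1}-V_l$. Given amplitudes $A_l\in(0,1]$, define

$$\Theta_{l+u}=\begin{cases}V_l+2u\Delta_l,&0\le u\le1/2,\\ V_{l+1}+A_l\min(u-\tfrac12,1-u)\,(1,0,\dots,0),&1/2\le u\le1.\end{cases}$$

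Each unit step thus consists of a flight followed by a loop. Let $\pi$ fold the torus onto $[0,1]^d$ by taking the distance to $2\mathbb Z$ in each coordinate. Put $X_t=\pi(\Theta_{t+\upsilon})$, where $\upsilon$ is independent and uniform on $[0,1)$. The paths are uniformly Lipschitz, and $X$ is stationary and ergodic whenever $(V_l,A_l)$ is.

In both examples, $A_l$ depends only on $(V_i)_{i\le l}$ and on independent auxiliary variables. Since $V_l$ and $\Delta_l$ are independent, $\Theta_{l+u}$ is uniform given $(V_i)_{i<l}$ and the auxiliary variables. Hence $f_t=1$ for $\delta=2$.

Write $h=2^{-m}$ and $F(\theta)=h^d\{K_m(x,\pi\theta)-1\}$. For large $m$, the function $F$ has mean zero. Up to an error $O(h^d)$ in $L_1$, the quantity $Th^d(\widehat f_{T,m}(x)-1)$ is the integral of $F(\Theta)$ over the steps $1,\dots,\lfloor T\rfloor-1$.

A flight spends time $O(h)$ in the support of the kernel, and a loop of amplitude $\varrho$ spends time $O(h/\varrho)$ there. The flights are 1-dependent, so their total contribution has variance $O(Th^{d+1})$. Let $\Xi_l(\varrho)$ be the contribution that loop $l$ would make with amplitude $\varrho$. It is a bounded centered function of $V_{l+1}$, with variance $O(h^{d+1}/\varrho)$.

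We shall choose $T_k$ inductively, with $h_k=2^{-m(T_k)}$ decreasing and $h_0=1$. All amplitudes will belong to $\{h_k:k\ge0\}$. At $T=T_k$, the flights and the loops of amplitude at least $h_{k-1}$ then make a centered contribution, with variance at most

$$CT_kh_k^{d+1}/h_{k-1}.\tag{6.14}$$

A loop of amplitude at most $h_k$ meets the support of the kernel with probability $O(h_k^d)$. In particular, $\Xi_l(h_k)+h_k^d/2$ has mean $h_k^d/2$ and vanishes outside an event of probability $O(h_k^d)$. Hence $\operatorname{Var}\Xi_l(h_k)\ge ch_k^d$ for large $k$.

**Proof of part (a).** Put $b_k=k^{-1}(2^{-k}T_kh_k^d)^{1/2}$. Choose $T_k$ so that

$$T_{k+1}\ge4^kT_k,\qquad b_k\to\infty,\qquad k^22^kh_k/h_{k-1}\to0.$$

Choose distinct primes $n_k\in[T_k/6,T_k/3]$. For each $k$, divide $\mathbb Z$ into cycles of length $n_k$, with an independent uniform phase.

Switch $k$ turns on at the start of each of its cycles. It turns off when the sum of the $\Xi_l(h_k)$ over the completed steps of the cycle exceeds $b_k$, or after $\lfloor2^{-k}n_k\rfloor$ steps, whichever comes first. By the invariance principle for triangular arrays, the first alternative has probability tending to one.

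By the Borel–Cantelli lemma, only finitely many switches are on at step $l$. Let $A_l=h_k$ for the largest such $k$, and let $A_l=1$ if there is none. The sequence $(V_l,A_l)$ is a factor of the product of a Bernoulli shift with the ergodic rotation of $\prod_k\mathbb Z/n_k\mathbb Z$. It is therefore ergodic.

At $T=T_k$, the following events have probability tending to one:

- no switch of index greater than $k$ is on during the observed steps;
- switch $k$ is off at the first and last of these steps;
- each of its periods of activity that starts among these steps ends above $b_k$.

There is at least one such period, and there are at most seven. On these events, the loops of amplitude at most $h_k$ contribute at least $b_k$. By (6.14), everything else is $o_{\mathbb P}(b_k)$. This proves (a).

**Proof of part (b).** Put $p_k=(kT_kh_k^d)^{-1}$. Choose $T_k$ so that

$$p_1\le1/4,\qquad p_{k+1}\le p_k/2,\qquad kh_k^d\to0,\qquad k^2T_kh_k^{d+1}/h_{k-1}\to0.$$

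Let the $A_l$ be independent of each other and of $(V_l)$. Set $A_l=h_k$ with probability $p_k$ for $k\ge1$, and $A_l=1$ otherwise. Given all amplitudes and all $V_i$ with $i\notin\{l,l+1\}$, the point $\Theta_{l+u}$ is uniform. Hence $g_t=1$.

At $T=T_k$, the probability that some loop of amplitude at most $h_k$ meets the support of the kernel is $O(T_kp_kh_k^d)=O(1/k)$. If none does, each contributes $-h_k^d/2$. Since $T_kp_k\to\infty$, their number is at least $T_k p_k/2$ with probability tending to one. Their total is then at most $-1/(4k)$. By (6.14), everything else is $o_{\mathbb P}(1/k)$. This proves (b). □
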